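# Smoothing across arbitrary edges: the resolution limit for two-layer images

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image switches between two Hölder smooth surfaces according to an arbitrary pattern. It is observed in iid noise with an unknown symmetric, unimodal and bounded density, a bounded twelfth moment, and a standard deviation $\sigma$ in a known interval $[\sigma_0,\sigma_1]$. We determine how far apart the surfaces must be for edge preserving smoothing to be possible. Suppose the gap exceeds either $\sqrt3\,\sigma_1$ or $2\sqrt3\,\sigma$ by a fixed factor. Then, in any dimension, a local polynomial fit with automatic bandwidth returns two values per pixel, and the nearer one has mean absolute error of the minimax order for images without edges. With a deterministic bandwidth, a second step restores the image asymptotically as well as the best filter on a slowly growing window, even one designed with knowledge of the image and the noise. Both steps take polynomial time. Neither constant can be lowered (for the second we assume $\sigma_1\ge2\sigma_0$): below it, no method achieves either goal uniformly.

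Key words : edge preserving smoothing, local polynomial fit, M-estimation, semiparametric mixture, universal denoising.

## 1 Introduction

The M-smoother of Chu et al. (1998) averages observations that are close both in position and in value. It needs neither a model for the edges nor the noise density, and it can pool pixels that lie on the same surface but are separated by jumps. Rue et al. (2002) introduced the local linear version. Their most striking example is a comb, a signal with many abrupt changes.

The theory for these methods does not cover such signals. Rue et al. treat one jump, of size $d$, in one dimension. They require that $f(x)+f(x-d)$ has local maxima at $0$ and $d$, where $f$ is the symmetric unimodal noise density. This forces $f'(d)=0$ and so excludes normal errors. Their estimator is inconsistent near the jump, and they leave two-dimensional images and automatic bandwidths open. Hillebrand and Müller (2007) obtain consistency at edges and corners under stronger assumptions on the noise. Optimal rates for other methods rest on regular edges or on noise that is small compared with the jumps, see Korostelev and Tsybakov (1993) and Arias-Castro et al. (2012).

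This leaves the question behind the M-smoother. When can one smooth across edges without knowing their geometry or the shape of the noise?

Locally, the data resemble a mixture of two translates of an unknown symmetric density. Bordes et al. (2006) and Hunter et al. (2007) show that such a mixture is identified unless the mixing weight is $0$, $1/2$ or $1$. Butucea et al. (2017) develop a regression version with independent labels whose probability varies smoothly. Aragam and Yang (2023) prove uniform consistency for random labels with distinct positive weights. For images, however, the exceptional weights are the typical ones: they describe a smooth region, a window centred on an edge, and a regular comb. The labels are also neither independent nor smoothly distributed. Chen et al. (2014) allow arbitrary labels, but for linear regression with random design.

For restoring individual pixels, a natural benchmark is the best sliding window filter. Extending the compound decision approach of Robbins (1951), Weissman et al. (2005) and Dembo and Weissman (2005) attain it for finitely many signal values and a known noise law. With an unknown law this is in general impossible (Gemelos et al., 2006); see also Frey et al. (2026).

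We answer the question for images with two smooth layers and symmetric unimodal noise. There is a sharp resolution limit. Above it, the visible layer can be located at the edge-free rate in mean absolute error, and the sliding window benchmark can be attained, uniformly over all edge patterns. Below it, neither is possible. For sufficiently smooth layers we also find the minimax rate under other powers of the error. The main tools are a score function that is unbiased whichever layer a pixel belongs to, and a reflection formula that counts labels without observing them.

Section 2 gives the model and the estimator, and Section 3 the theorems and their proofs. Computation is treated in Section 4, three examples are worked out in Section 5, and Section 6 lists what remains open.

## 2 Description of the estimator

Divide $[0,1]^p$ into $n$ congruent cubic pixels with centres $x_i$. We observe

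$$Y_i=m_i+\epsilon_i,\qquad m_i=c_0(x_i)+z_i\,a_0(x_i),\qquad z_i\in\{-1,1\}.$$

The functions $\mu_\pm=c_0\pm a_0$ are the *layers* and $2a_0$ is the *gap*. The *labels* $z_i$ are nonrandom and arbitrary. The one-jump model of Rue et al. has a constant gap and a single change of label.

We are given a bound $M$, numbers $0<\sigma_0<\sigma_1$, and the function

$$G(\sigma)=\min(\kappa_1\sigma_1,\ \kappa_2\sigma),$$

which will bound the gap from below. One of the positive constants $\kappa_1,\kappa_2$ may be infinite.

**Fitting the layers.** Fix a degree $r\ge1$; the local linear fit is $r=1$. For a dyadic bandwidth $h$, divide the cube into blocks $B$ of side $h$, each with $N=nh^p$ pixels. Write $\langle w\rangle$ for the average of an array $w$ over $B$, and $u\in[0,1]^p$ for the rescaled coordinates on $B$. Put

$$\|w\|_B=\max\big|\langle w\,u^\alpha\,I(P\ge0)\rangle\big|,$$

where the maximum is over monomials $u^\alpha$ of degree at most $r$ and polynomials $P$ of degree at most $2r$.

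Let $\Theta_B$ consist of the triples $\theta=(c,a,\tau)$ in which $\tau\in[\sigma_0^2,\sigma_1^2]$, and $c,a$ are polynomials of degree at most $r$ with $|c|\le2M$ and $G(\sqrt\tau)/2\le a\le2M$ on $B$. Define the arrays

$$\psi_1=\cos\frac{\pi(Y-c)}{2a},\qquad \psi_2=(Y-c)^2-a^2-\tau,\qquad \psi_3=(Y-c)\{(Y-c)^2-a^2-3\tau\}.$$

At the true layers and the true variance, all three have mean zero for either label. Our fit $\hat\theta_B=(\hat c,\hat a,\hat\tau)$ minimizes

$$S_B(\theta)=\tau+K\sum_{j=1}^3\|\psi_j\|_B \tag{1}$$

over $\Theta_B$, where $K$ is a constant. Thus we seek the smallest noise variance that is compatible with the three equations. The fitted layers are $\hat\mu_\pm=\hat c\pm\hat a$. The pair $\mathcal A_i=\{\hat\mu_-(x_i),\hat\mu_+(x_i)\}$ replaces the set of local minimizers of the M-score.

**Choosing the bandwidth.** For $h\le h'$, let $S(h,h')$ be the average of $S_B(\hat\theta_{B'})$ over the blocks $B$ of side $h$, where $B'\supset B$ has side $h'$. With $\mathrm{pen}(h)=K'(nh^p)^{-1/2}$, let $\hat h$ minimize

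$$J(h')=\max_{h\le h'}\{S(h,h')-\mathrm{pen}(h)\}+2\,\mathrm{pen}(h').$$

This rule is modelled on that of Goldenshluger and Lepski (2011).

**Restoring the pixels.** Fix $h$, an integer $L$, and a cubic window $W$ of pixel offsets centred at zero. In each block set $V_i=\{Y_i-\hat c(x_i)\}/\hat a(x_i)$. If $|\langle V\rangle|>1-1/L$, use the single layer $\hat m=\hat c+\hat a\,\mathrm{sgn}\langle V\rangle$ throughout the block.

Otherwise, round each $V_i$ to the nearest point of $(\mathbb Z+\frac12)/L$. Let $B^\circ$ be the set of pixels whose window lies in $B$. The *pattern* $(t,y)$ of such a pixel consists of its own rounded value $t$ and the array $y$ of the other rounded values in its window. Let $\nu(t,y)$ be the number of pixels with this pattern, divided by $N$, and put

$$\hat\nu_+(t,y)=\sum_{j=0}^{L-1}\{\nu(t+4j,\,y)-\nu(-2-t-4j,\,y)\}. \tag{2}$$

Let $\hat\pi_i$ be the ratio $\hat\nu_+/\nu$ at the pattern of pixel $i$, truncated to $[0,1]$, and let $\hat\pi_i=1/2$ outside $B^\circ$. The restored value is

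$$\hat m_i=\hat c(x_i)+(2\hat\pi_i-1)\,\hat a(x_i).$$

## 3 Theoretical results

Let $H(s,M)$ be the Hölder ball of smoothness $s$ and radius $M$ on $[0,1]^p$. In particular its members are bounded by $M$. We use these assumptions.

**A1** The number $n^{1/p}$ of pixels along each side is a power of two.

**A2** The functions $c_0$ and $a_0$ belong to $H(s,M)$, where $0<s\le r+1$.

**A3** The errors are iid with a symmetric unimodal density $f\le M$. They satisfy $\mathrm E\epsilon^{12}\le M$ and have standard deviation $\sigma\in[\sigma_0,\sigma_1]$.

**A4** The gap satisfies $2a_0(x)\ge G(\sigma)$ for all $x$.

**A5** For some $\delta>0$ we have $n^{-1/p+\delta}\le h\le n^{-\delta}$. Also $|W|/L\to0$ and $|W|\log L=o(\log n)$.

The resolution condition is

$$\kappa_1>\sqrt3\quad\text{and}\quad\kappa_2>2\sqrt3. \tag{3}$$

Since $G$ is a minimum, A4 and (3) ask that the gap exceed *one* of $\sqrt3\,\sigma_1$ and $2\sqrt3\,\sigma$ by a fixed factor. The second alternative matters when $\sigma_1$ is a crude bound.

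Constants $C$ may change from line to line. They do not depend on $n$, the block, the labels, or the particular layers and noise density. In the lower bounds, "$M$ is large" means that $M$ exceeds a constant determined by $\sigma_0,\sigma_1,\kappa_1,\kappa_2$.

### 3.1 Locating the layers

A layer cannot be estimated where it is never seen. We therefore judge a method that returns a pair $\mathcal A_i$ at each pixel by

$$\mathcal R_q=\mathrm E\,\frac1n\sum_{i=1}^n\mathrm{dist}(m_i,\mathcal A_i)^q.$$

Set $\Delta_n=n^{-s/(2s+p)}$.

**Theorem 3.1.** Assume A1–A4 and (3). There are constants $K,K'$, not depending on $s$, for which the fit with bandwidth $\hat h$ satisfies

$$\mathcal R_1\le C\Delta_n.$$

If $M$ is large, no method has a better worst-case rate, even when there are no edges and the noise is known to be normal.

**Remark :** For normal noise, a balanced mixture of the two layers has a single mode when the gap is at most $2\sigma$. If $\sigma_1$ is close to $\sigma$, the theorem therefore covers gaps at which the layers do not show up as separate modes.

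**Proof :** We begin with two inequalities, valid for all real $t$:

$$\frac{\sin\pi t}{\pi t}\ge\frac12(1-t^2),\qquad\cos\frac{\pi t}2\ge\frac\pi4(1-t^2). \tag{4}$$

By Euler's products, each left side is $(1-t^2)\Pi(t)$, where $\Pi(t)$ is $\prod_{j\ge2}(1-t^2/j^2)$ or $\prod_{j\ge2}\{1-t^2/(2j-1)^2\}$. The function $\Pi$ decreases on $[0,2]$, and $\Pi(1)$ is $1/2$ or $\pi/4$, respectively. This proves (4) for $|t|\le2$. For $|t|>2$ the right sides are below $-1$.

Let $\varphi$ be the characteristic function of $\epsilon$. A symmetric unimodal law is a mixture of uniform laws on intervals $[-R,R]$, and $\mathrm ER^2=3\sigma^2$. Hence (4) gives

$$\varphi\Big(\frac\pi{2a}\Big)\ge\frac12\Big(1-\frac{3\sigma^2}{4a^2}\Big). \tag{5}$$

Bounds of this type are classical, see Ushakov (1999).

Fix a block and $\theta\in\Theta_B$, and set

$$v=m-c,\qquad e=v^2-a^2,\qquad D=\big||v|-a\big|,\qquad\eta=\tau-\sigma^2,\qquad\Lambda_B(\theta)=\langle D\rangle+|\eta|.$$

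Thus $D$ is the distance from $m$ to $\{c-a,c+a\}$, and $C^{-1}D\le|e|\le CD$. The use of a product such as $e$ to remove an unknown label is familiar from Vidal et al. (2003). By symmetry of the noise, the means of the three arrays are

$$\bar\psi_1=\varphi\Big(\frac\pi{2a}\Big)\cos\frac{\pi v}{2a},\qquad\bar\psi_2=e-\eta,\qquad\bar\psi_3=v(e-3\eta). \tag{6}$$

Put $T=\sum_j\|\bar\psi_j\|_B$. Since $\|w\|_B\le\langle|w|\rangle$, we have $T\le C\Lambda_B$.

*Step 1: the variance cannot be understated.* We show that

$$-\eta\le C_1T. \tag{7}$$

If $\omega$ has supremum norm and Lipschitz constant at most $C$, then

$$|\langle\omega(a)w\rangle|\le C\|w\|_B, \tag{8}$$

because $\omega(a)=\omega(0)+\int_0^{2M}\omega'(t)I(a\ge t)\,dt$. By (3) we can choose

$$\sqrt3/2<\alpha_1<\alpha_2<\kappa_1/2\qquad\text{with}\qquad\alpha_2^2(1+4/\kappa_2^2)<1.$$

Let $\chi$ be zero below $\alpha_1\sigma$, one above $\alpha_2\sigma$, and linear in between.

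At a pixel with $\chi(a)<1$ we have $2a<\kappa_1\sigma_1$. The constraint $2a\ge G(\sqrt\tau)$ then forces $\tau\le4a^2/\kappa_2^2$, so that

$$\bar\psi_2\ge\sigma^2-a^2-\tau\ge\sigma^2\{1-\alpha_2^2(1+4/\kappa_2^2)\}\ge C^{-1}.$$

Applying (8) to $1-\chi$ gives $\langle1-\chi(a)\rangle\le CT$.

Next let $\omega(t)=4t^2\chi(t)/\{\pi\varphi(\pi/(2t))\}$, taken as zero where $\chi=0$. By (5) and $|\varphi'|\le\sigma$, this function is bounded and Lipschitz on $[0,2M]$, uniformly in $f$. From (6) and the second inequality in (4),

$$\chi(a)\bar\psi_2+\omega(a)\bar\psi_1=\chi(a)\Big\{v^2-a^2+\frac{4a^2}\pi\cos\frac{\pi v}{2a}-\eta\Big\}\ge-\eta\,\chi(a).$$

By (8), $-\eta\langle\chi(a)\rangle\le CT$. Since $\eta$ is bounded and $\langle1-\chi(a)\rangle\le CT$, this proves (7).

*Step 2: separating the layers.* Let $Q_\pm$ be Taylor polynomials of degree at most $r$ with $|Q_\pm-\mu_\pm|\le Ch^s$ on $B$. Put $P=(Q_+-c)^2-a^2$ and $\mathrm{sgn}\,P=2I(P\ge0)-1$. By (6), both $\|e\|_B$ and $\|ve\|_B$ are at most $T+C|\eta|$. Moreover $m-Q_-=v+(c-Q_-)$, and $c-Q_-$ has bounded coefficients as a polynomial in $u$. Therefore

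$$\langle(m-Q_-)\,e\,\mathrm{sgn}\,P\rangle\le C(T+|\eta|). \tag{9}$$

A pixel with $z=-1$ contributes $O(h^s)$ to this average. At a pixel with $z=1$ we have $e=P+O(h^s)$ and $m-Q_-=2a_0+O(h^s)$, so it contributes at least $2a_0|e|-Ch^s$. Repeating the argument with the layers exchanged, we obtain

$$\langle D\rangle\le C(T+|\eta|+h^s). \tag{10}$$

*Step 3: the random error.* Define

$$\xi_B=\sup_{\theta\in\Theta_B}\Big\{\sum_j\|\psi_j-\bar\psi_j\|_B+|\langle\epsilon/a\rangle|\Big\}.$$

The last term is included for later use. The arrays $\psi_j$ and $\epsilon/a$ are bounded by $C(1+|\epsilon|^3)$. They are Lipschitz in the bounded finite-dimensional parameter $\theta$, with a constant of the same size. The sets $\{P\ge0\}$ form a Vapnik–Chervonenkis class. Symmetrization and Dudley's entropy bound, applied conditionally on the errors (van der Vaart and Wellner, 1996, Chapters 2.2, 2.3 and 2.6), give

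$$\mathrm E\xi_B^4\le CN^{-2}\,\mathrm E\langle1+\epsilon^6\rangle^2\le CN^{-2}. \tag{11}$$

Take $K=2C_1+1$. Then (7) gives $\eta+KT\ge|\eta|+T$. Since $|S_B(\theta)-\sigma^2-\eta-KT|\le K\xi_B$, it follows from (10) that, for all $\theta\in\Theta_B$,

$$C^{-1}\Lambda_B(\theta)-Ch^s-K\xi_B\le S_B(\theta)-\sigma^2\le C\Lambda_B(\theta)+K\xi_B. \tag{12}$$

There is a $\theta^*\in\Theta_B$ with $\Lambda_B(\theta^*)\le Ch^s$. For small $h$, take $\tau=\sigma^2$ and the Taylor polynomials of $c_0$ and $a_0$, raising the latter by $Ch^s$. For $h$ bounded away from zero, any triple will do. Comparing $\hat\theta_B$ with $\theta^*$ in (12) gives

$$\Lambda_B(\hat\theta_B)\le C(h^s+\xi_B). \tag{13}$$

*Step 4: the bandwidth.* Let $\xi(h)$ and $\Lambda(h)$ be the averages of $\xi_B$ and $\Lambda_B(\hat\theta_B)$ over the blocks of side $h$. By (11) we may choose $K'$ so that $K\,\mathrm E\xi(h)\le\mathrm{pen}(h)$. The blocks are independent, so $\mathrm{Var}\,\xi(h)\le C/n$. Hence $Z=\max_h\{K\xi(h)-\mathrm{pen}(h)\}_+$ satisfies $\mathrm EZ\le Cn^{-1/2}\log n\le C\Delta_n$.

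A triple in $\Theta_{B'}$ belongs to $\Theta_B$ for every $B\subset B'$. Averaging (12) therefore gives, for $h\le h'$,

$$C^{-1}\Lambda(h')-Ch^s-\mathrm{pen}(h)-Z\le S(h,h')-\sigma^2\le C\Lambda(h')+\mathrm{pen}(h)+Z.$$

Take a dyadic $h_*$ of order $n^{-1/(2s+p)}$. The upper inequality yields

$$J(h_*)-\sigma^2\le C\Lambda(h_*)+2\,\mathrm{pen}(h_*)+Z.$$

The lower one, with $h'=\hat h$ and $h=\min(\hat h,h_*)$, yields

$$J(\hat h)-\sigma^2\ge C^{-1}\Lambda(\hat h)-Ch_*^s-2\,\mathrm{pen}(h_*)-Z.$$

Since $J(\hat h)\le J(h_*)$, (11) and (13) give $\mathrm E\Lambda(\hat h)\le C\Delta_n$. This is the upper bound.

*Step 5: the lower bound.* Suppose that, under some prior, there are three events of probability at least $\pi_0$ on which $m_i$ takes three fixed values, mutually at least $2t$ apart. Suppose also that the three conditional laws of the data are within $1/6$ of each other in total variation. Any pair misses one of the three values by $t$ or more. So the three conditional probabilities of a miss add up to at least $2/3$, and

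$$\mathrm E\,\mathrm{dist}(m_i,\mathcal A_i)^q\ge\tfrac23\pi_0t^q. \tag{14}$$

Take $N(0,\sigma_0^2)$ noise, $z\equiv1$, a constant admissible $a_0$, and $c_0=\gamma h_*^s\sum_Bj_B\phi_B$. Here $\phi_B$ is a fixed smooth bump rescaled to the block $B$ of side $h_*$, equal to one on the concentric cube of half the side. The $j_B$ are independent and uniform on $\{1,2,3\}$. For small $\gamma$, A2 holds, and changing one $j_B$ changes the law of the data by at most $C\gamma^2$ in Kullback–Leibler divergence. Thus (14) applies to a fixed fraction of the pixels, and $\sup\mathcal R_q\ge C^{-1}\Delta_n^q$. ∎

### 3.2 Other powers of the error

**Theorem 3.2.** Assume (3), let $M$ be large, and let $s>p/2$. Put $q_*=1+p/(2s)$. For each $q\ge1$ with $q\ne q_*$, the minimax value of $\mathcal R_q$ over the models satisfying A1–A4 is of exact order

$$\Delta_n^q+n^{-1/2}.$$

**Remark :** Since $\Delta_n^{q_*}=n^{-1/2}$, arbitrary edges leave the rate unchanged for $q<q_*$ and slow it down for $q>q_*$. The loss is caused by a layer that appears at only about $\sqrt n$ scattered pixels.

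**Proof :** For the lower bound it remains to produce the term $n^{-1/2}$. Take $N(0,\sigma_0^2)$ noise and $c_0=a_0=G(\sigma_0)/2+\gamma j$, with $j$ uniform on $\{1,2,3\}$. Let the labels be independent with $\mathrm P(z_i=1)=\gamma n^{-1/2}$. Condition on $j$ and on $z_i=1$. Every observation other than $Y_i$ has $\chi^2$ divergence at most $C\gamma^2/n$ from $N(0,\sigma_0^2)$, and the three laws of $Y_i$ are within $C\gamma$ in total variation. For small $\gamma$, (14) applies with $\pi_0=\gamma n^{-1/2}/3$ and $t=\gamma$.

For the upper bound we use a global version of (1). Let $c$ and $a$ range over $H(s,M)$, with $\tau\in[\sigma_0^2,\sigma_1^2]$ and $2a\ge G(\sqrt\tau)$. Redefine $\|w\|_B$ as the supremum of the quantities

$$|\langle w\,g\,I(P\ge0)\rangle|\qquad\text{and}\qquad|\langle w\,\omega(a)\rangle|.$$

Here $g\in H(s,1)$, $\deg P\le2r$, and $\omega$ has supremum norm and Lipschitz constant at most one. Then (8) holds by definition, and Step 1 gives (7) again. Define $K$, $\xi_B$ and $\xi(h)$ accordingly.

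The two new function classes have $t$-entropies of orders $t^{-p/s}$ and $t^{-1}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $s>p/2$, Dudley's integral converges and (11) remains true. The variable $h^{p/2}\xi(h)$ thus has mean at most $Cn^{-1/2}$ and standard deviation at most $Ch^{p/2}n^{-1/2}$. Summing the latter over dyadic $h$ shows that $\Xi=\max_hh^{p/2}\xi(h)$ has $\mathrm E\Xi\le Cn^{-1/2}$.

Now minimize

$$\tau+K\max_h\Big\{h^{p/2}\,\mathrm{ave}_B\sum_j\|\psi_j\|_B\Big\},$$

where the average is over the blocks of side $h$. At the true triple every $\bar\psi_j$ vanishes, so the minimum is at most $\sigma^2+K\Xi$. Let $T(h)$ be the block average of $T$ at the minimizer. Using (7) for $h=1$, we find

$$|\eta|+\max_hh^{p/2}T(h)\le2K\Xi.$$

For $\Delta_n\le t\le C$ and large $n$, choose $h$ of order $t^{1/s}$ so that on each block $(\mu_+-c)^2-a^2$ is within $t/4$ of a polynomial $P$ of degree at most $r$. As in (9), now with the weight $c-\mu_-\in H(s,3M)$,

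$$\langle(m-\mu_-)\,e\,I(P\ge t/2)\rangle\le C(T+|\eta|).$$

Every term of this average is nonnegative, and the terms with $z=1$ and $e>t$ are at least $t/C$. The other sign of $e$ and the other layer are treated alike. Hence the fraction of all pixels with $|e|>t$ is at most $C\Xi\,t^{-1}h^{-p/2}\le C\Xi\,t^{-q_*}$. It follows that

$$\mathcal R_q\le C\Delta_n^q+Cn^{-1/2}\int_{\Delta_n}^Ct^{q-1-q_*}\,dt\le C(\Delta_n^q+n^{-1/2}).\qquad∎$$

### 3.3 Restoring the pixels

The risk of the best filter with window $W$ on the block $B$ is

$$R_B=\inf_F\frac1N\sum_{i\in B^\circ}\mathrm E\{F(Y_{i+W})-m_i\}^2.$$

The infimum is over all measurable $F:\mathbb R^W\to\mathbb R$. It includes every linear filter, median filter and M-smoother with this window. The filter may be chosen separately in each block, with knowledge of $m$ and $f$.

**Theorem 3.3.** Assume A1–A5 and (3), and take $K$ as in Theorem 3.1. For large $n$ and every block $B$,

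$$\mathrm E\langle(\hat m-m)^2\rangle\le R_B+C|W|/L. \tag{15}$$

If the labels are constant on $B$, then also

$$\mathrm E\max_{i\in B}(\hat m_i-m_i)^2\le C\{h^{2s}+(nh^p)^{-1}\}. \tag{16}$$

**Remark :** With $h$ of order $n^{-1/(2s+p)}$, (16) is the optimal squared error $\Delta_n^2$, including at the boundary of the image. The window may grow; for instance, $|W|$ of order $\sqrt{\log n}$ and $L=\lceil\log n\rceil$ satisfy A5.

**Proof :** Call a quantity *negligible* if it is bounded by a fixed negative power of $n$. By A5, such a quantity is $o(1/L)$, and it stays negligible when multiplied by $L^{C|W|}$. Choose $\beta>0$ with $h^{\min(s,1)}+N^{-1/4}\le n^{-3\beta}$ for large $n$.

By (11), the event $\xi_B>N^{-1/4}$ has probability at most $C/N$. Since $\hat m$ is bounded, this event contributes at most $C/N$ to (15) and (16). We work on its complement, where $\zeta=h^s+\xi_B\le n^{-3\beta}$.

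*Step 1: uniform accuracy of the fitted layers.* Let $z_i'$ be the sign of the fitted layer nearest to $m_i$. By (13) and the definition of $\xi_B$,

$$|\langle V\rangle-\langle z'\rangle|\le C\zeta. \tag{17}$$

Suppose that a fraction $\lambda\ge1/(8L)$ of the pixels in $B$ have $z=j$ and $z'=j'$. We claim that

$$\sup_B|\mu_j-\hat\mu_{j'}|\le C\lambda^{-r-1}\zeta. \tag{18}$$

We use the inequality of Brudnyi and Ganzburg (1973): for a polynomial $Q$ of degree at most $r$ and a measurable $E\subset B$,

$$\sup_B|Q|\le(4p\,\mathrm{vol}\,B/\mathrm{vol}\,E)^r\sup_E|Q|.$$

Take $Q=Q_j-\hat\mu_{j'}$. By (13) and Markov's inequality, $|Q|\le C\zeta/\lambda$ at the centres of at least half of the pixels in question. On the union $E$ of these pixels, $|Q|\le C\zeta/\lambda+CN^{-1/p}\sup_B|Q|$. Since $L^rN^{-1/p}\to0$, the last term can be absorbed, and (18) follows.

If the labels are constant, (18) applies with $\lambda\ge1/2$ for some $j'$. The fitted layers are at least $G(\sigma_0)$ apart, so $z'\equiv j'$. By (17), the estimator uses the single layer $\hat\mu_{j'}$. Now (18) and (11) give (16).

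For general labels, suppose first that a single layer is used. By (17), it is the nearest fitted layer at all but a fraction $1/L$ of the pixels. The loss is then at most $C/L$.

It remains to consider the event $\Omega$ that $\xi_B\le N^{-1/4}$ and formula (2) is used. On $\Omega$, (17) shows that each value of $z'$ occurs at a fraction at least $1/(4L)$ of the pixels. By (18), each fitted layer is uniformly within $CL^{r+1}\zeta$ of a true layer. Both pairs are ordered and separated, so $\hat\mu_\pm$ is close to $\mu_\pm$.

Let $c_B,a_B$ be the values of $c_0,a_0$ at the centre of $B$, and put $V_i^0=z_i+\epsilon_i/a_B$. On $\Omega$ we conclude that

$$|V_i-V_i^0|\le n^{-2\beta}(1+|\epsilon_i|),\qquad|\hat m_i-m_i-a_B(2\hat\pi_i-1-z_i)|\le n^{-2\beta}. \tag{19}$$

*Step 2: counting the labels.* Split $\nu=\nu_++\nu_-$ according to the label of the central pixel. Let $\rho_\pm$ be the expectation of $\nu_\pm$ when $V$ is replaced by $V^0$, and let $\rho=\rho_++\rho_-$.

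By (19), $V_i$ and $V_i^0$ can be rounded differently on $\Omega$ only if $|\epsilon_i|>n^\beta$ or $V_i^0$ is within $2n^{-\beta}$ of $\mathbb Z/L$. The density of $V_i^0$ is bounded and unimodal, so this has probability at most $CLn^{-\beta}$. The frequencies computed from $V^0$ have variance at most $2^p|W|/N$, since disjoint windows are independent. Hence $\mathrm E\,I_\Omega|\nu_\pm-\rho_\pm|$ is negligible, uniformly over patterns.

The error $\epsilon_i$ is symmetric and independent of the other errors in its window. The grid of rounded values is invariant under reflection in $1$ and in $-1$. Therefore

$$\rho_+(t,y)=\rho_+(2-t,y),\qquad\rho_-(t,y)=\rho_-(-2-t,y),$$

and consequently

$$\rho(t,y)-\rho(-2-t,y)=\rho_+(t,y)-\rho_+(t+4,y).$$

With $\rho$ in place of $\nu$, the sum (2) thus telescopes to $\rho_+(t,y)-\rho_+(t+4L,y)$.

Let $\mathcal P$ be the set of the $(2L^2)^{|W|}$ patterns with all entries in $[-L,L]$. By Chebyshev's inequality, $\sum_{\mathcal P}\rho_+(t+4L,y)\le C/L^2$. We obtain

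$$\mathrm E\,I_\Omega\sum_{\mathcal P}|\hat\nu_+-\nu_+|\le C/L. \tag{20}$$

*Step 3: comparison with the best filter.* Put $\Gamma(b,b')=bb'/(b+b')$ for $b,b'\ge0$, with $\Gamma(0,0)=0$. This function is homogeneous of degree one and 1-Lipschitz in each argument. The pixels with a given pattern contribute to $\langle(2\hat\pi-1-z)^2\rangle$ the amount

$$4\Gamma(\nu_+,\nu_-)+4\nu\,(\hat\pi-\nu_+/\nu)^2\le4\Gamma(\nu_+,\nu_-)+4|\hat\nu_+-\nu_+|.$$

The pixels outside $B^\circ$, or with a pattern outside $\mathcal P$, form a fraction $1-\sum_{\mathcal P}\nu$. Its expectation on $\Omega$ is at most $C|W|/L^2$ plus a negligible term. Together with (19) and (20), this gives

$$\mathrm E\langle(\hat m-m)^2\rangle\le4a_B^2\sum_{\mathcal P}\Gamma(\rho_+,\rho_-)+C|W|/L. \tag{21}$$

Let $g_\pm$ be $N^{-1}$ times the sum of the densities of $V^0_{i+W}$ over the $i\in B^\circ$ with $z_i=\pm1$. Let $\bar g_\pm$ be obtained by averaging $g_\pm$ over each rounding cell. A bounded unimodal density has bounded variation, so averaging over cells of length $1/L$ moves it by at most $C/L$ in $L^1$. For products this gives $\int|g_\pm-\bar g_\pm|\le C|W|/L$. Hence

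$$\sum_{\mathcal P}\Gamma(\rho_+,\rho_-)\le\int\Gamma(\bar g_+,\bar g_-)\le\int\Gamma(g_+,g_-)+C|W|/L.$$

Pointwise minimization over $F$ shows that $4a_B^2\int\Gamma(g_+,g_-)$ is the value of $R_B$ for the image $c_B+z_ia_B$. That image differs from $m$ by a negligible amount. A shift by $t$ moves $f$ by at most $2M|t|$ in $L^1$, and filters may be truncated to $[-2M,2M]$. So the two values of $R_B$ differ negligibly, and (21) yields (15). ∎

### 3.4 The limit is sharp

**Theorem 3.4.** Let $M$ be large. Consider the models satisfying A1–A4 in any one of the following cases:

1. $\kappa_1<\sqrt3$;
2. $\kappa_2<2\sqrt3$ and $\sigma_1\ge2\sigma_0$;
3. $\kappa_1,\kappa_2$ are arbitrary, but symmetry in A3 is weakened to mean zero;
4. $\kappa_1,\kappa_2$ are arbitrary, but three layers are allowed, with both gaps at least $G(\sigma)$, and $\mathcal A_i$ may have three points.

Then there is a $\gamma>0$ such that, for all $n$, $h$ and $W$, all methods $\mathcal A_i$ and all estimators $\tilde m$,

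$$\sup\mathcal R_1\ge\gamma,\qquad\sup\Big\{\mathrm E\,\frac1n\sum_i(\tilde m_i-m_i)^2-\mathrm{ave}_B\,R_B\Big\}\ge\gamma.$$

**Remark :** The proof uses only constant layers and smooth positive noise densities with all moments finite.

**Proof :** Let $U,X,X'$ be independent with mean zero, where $U$ has a positive density and $X,X'$ take finitely many values. Let the data be iid copies of

$$Y=U+X+X'.$$

They can be read as the signal $X$ in the noise $U+X'$, or as the signal $X'$ in the noise $U+X$. Each reading is a model with a prior on its labels. Suppose that both are admissible, that $\mathrm EX^2\ne\mathrm EX'^2$, and that the two supports together contain more points than $\mathcal A_i$.

Given the data, each support point has a positive posterior probability that depends only on $Y_i$. At least one of these points is missed by $\mathcal A_i$ by half their minimal spacing. So the sum of the two Bayes values of $\mathcal R_1$ is bounded below by a positive constant.

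Next, the prior mean of $R_B$ is at most the risk of the posterior mean, which is a filter using only the central pixel. Hence the two averaged excess risks of $\tilde m$ add up to at least

$$\tfrac12\,\mathrm E\{\mathrm E(X|Y)-\mathrm E(X'|Y)\}^2.$$

This is positive because $\mathrm EXY=\mathrm EX^2\ne\mathrm EX'^2=\mathrm EX'Y$. It remains to choose $U$, $X$ and $X'$.

In cases 1 and 2, let $U$ be uniform on $[-a,a]$ plus an independent $N(0,b^2)$ variable. Let $X=\pm a$ and $X'=\pm a'$ with fair signs, where $0\le a'<a$. When $b=0$, the variable $U+X$ is uniform on $[-2a,2a]$, and $U+X'$ has density

$$\{I(|y|\le a+a')+I(|y|\le a-a')\}/(4a).$$

Both laws are symmetric and unimodal, and convolution with a centred normal law preserves this.

In case 1, impose $4a^2/3+b^2=\sigma_1^2$. As $b\to0$ and $a'/a\to1$, both gaps tend to $\sqrt3\,\sigma_1>\kappa_1\sigma_1$. One noise variance equals $\sigma_1^2$ and the other tends to it from below. So both models are admissible for suitable $b$ and $a'$.

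In case 2, take $a'=0$ and $a^2/3+b^2=\sigma_0^2$. For small $b$ the gap $2a$ exceeds $\kappa_2\sigma_0$. In the second reading only one layer is visible, and the noise variance is $\sigma_0^2+a^2<4\sigma_0^2\le\sigma_1^2$.

In cases 3 and 4, let $U$ be normal with standard deviation in $(\sigma_0,\sigma_1)$, let $d=G(\sigma_1)$, and let $X'$ be distributed as $2X$. In case 3, $X$ is $d$ times a centred Bernoulli variable with parameter $\lambda$. In case 4, $X$ takes each of the values $\pm d$ with probability $\lambda$ and is otherwise zero. Both noise densities are monotone on either side of $[-2d,2d]$. On this interval they converge, with two derivatives, to the density of $U$ as $\lambda\to0$. For small $\lambda$ they are therefore unimodal, and their variances are admissible. ∎

## 4 Numerical algorithm

The estimators of Theorems 3.1 and 3.3 need no search over labels or local minima.

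First, (1) need only be minimized over a grid. Use mesh $N^{-1/2}$ for $\tau-\sigma_0^2$ and for the coefficients of $c$ and $a$ in the coordinates $u$. Keep the grid points that lie in $\Theta_B$, which is a fixed semialgebraic set, and add one fixed admissible triple. When $h$ and $1/N$ are small, $\theta^*$ can be rounded to an admissible grid point by moving $\tau$ down and $a$ up. Otherwise $\Lambda_B\le C(h^s+N^{-1/2})$ holds for every triple. In both cases (13) gains only a term $CN^{-1/2}$, which affects neither theorem.

Second, the pixel sets $\{P\ge0\}$ are determined by the faces of an arrangement of $N$ hyperplanes in a space of fixed dimension. They can be listed in polynomial time (Edelsbrunner et al., 1986). For a local linear fit to a curve they are intervals and complements of intervals, so $\|w\|_B$ is found from partial sums in $O(N)$ steps.

Finally, there are $O(\log n)$ bandwidths, and (2) requires only a table of the patterns that occur. For fixed $p$ and $r$, the number of operations is polynomial in $n$.

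## 5 Examples

The following are consequences of Theorem 3.3, under its assumptions. We report no simulations.

**A single jump.** Consider the model of Rue et al., with a jump $d$ that satisfies A4. In the jump region their bias and variance formulas give the limiting mean squared error $d^2\,\mathrm P(\epsilon>|d|/2)$. Using the window mean as the filter shows that $R_B\le\sigma^2/|W|+C|W|/N$. If $|W|\to\infty$, the average squared error of $\hat m$ over the block containing the jump therefore tends to zero.

**The finest comb.** Let $p=1$ and $z_i=(-1)^i$, so that every pixel lies on an edge. The filter $c_B+|W|^{-1}\sum_{j\in W}(-1)^j(Y_{i+j}-c_B)$ has risk $\sigma^2/|W|+o(1)$. If $|W|\to\infty$, then $\hat m$ is consistent in average squared error, without being told that the pattern is periodic.

**The worst pattern.** Put

$$b_f(a)=4a^2\int_0^\infty\Gamma\{f(t-a),f(t+a)\}\,dt.$$

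This is the Bayes risk for one pixel with a fair random label and gap $2a$. The Bayes rule is odd about the midpoint of the layers, so it has this risk for either label. Hence $R_B\le b_f(a_B)+o(1)$ for every pattern. Conversely, under independent fair labels no estimator has average risk below $n^{-1}\sum_ib_f(a_0(x_i))$, even if it knows $f$ and the layers.

Thus the minimax risk over edge patterns tends to $\int b_f(a_0(x))\,dx$. The estimator $\hat m$ attains this constant simultaneously for all admissible layers and noise densities. Since $\Gamma(b,b')<b'$ for $b'>0$, we have $b_f(a)<4a^2\,\mathrm P(\epsilon>a)$ whenever the right side is positive. The right side is the risk of choosing the true layer nearest to the observation, which is the rule the M-smoother imitates.

## 6 Discussion and concluding remarks

The resolution limit has a simple source. A uniform density is an equal mixture of two uniform densities of half the width, and their centres are $\sqrt3$ of its standard deviations apart. Inequality (7) shows that no other symmetric unimodal noise and no edge pattern creates an ambiguity at a larger gap.

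By Theorem 3.4, neither symmetry nor the restriction to two layers can simply be dropped. The restriction is local, however. The proofs of (13) and Theorem 3.3 use the assumptions only within the block at hand. They therefore apply to an image with many regions, in every block that shows at most two smooth surfaces with an admissible gap.

Several questions remain. We have not treated equality in (3), the second threshold when $\sigma_1<2\sigma_0$, or the power $q=q_*$. The estimator in Theorem 3.2 uses $s$ and is not claimed to be computable in polynomial time. Theorem 3.3 takes a deterministic bandwidth, and its remainder decreases slowly. The constants $K$ and $K'$ are conservative and the grid search is expensive, so a practical implementation needs further work.
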